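# Stewart's Iterative Method Can Fail on a Strictly Feasible Linear Matrix Inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Stewart solved the inequality $Ax\ge0$ by showing that Newton's method with exact line searches drives $\mathbf 1^{\mathrm T}\exp(-Ax)$ to its infimum from any starting point. This paper shows that his theorem does not extend to the matrix inequality $A(x)\succeq0$ and the function $\operatorname{tr}\exp(-A(x))$. We give an explicit, strictly feasible inequality of order 12 in six variables for which, from certain starting points, no iterate is a solution and the function values stay away from the infimum. For an inequality of order 31, some of whose coefficients are defined by a limiting process, the same thing happens from the origin. Both failures require exact tuning, and we do not claim that they are generic. In contrast, the infimum is approached for every strictly feasible compact family of scalar inequalities of full rank, provided the line searches have solutions.

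## 1 Introduction

This paper is concerned with the linear matrix inequality

$$A(x)\equiv x_1A_1+\cdots+x_nA_n\succeq0, \tag{1.1}$$

where the $A_i$ are linearly independent symmetric matrices, and with the function

$$f(x)=\operatorname{tr}\exp(-A(x)). \tag{1.2}$$

We call (1.1) *strictly feasible* if some $A(x)$ is positive definite. In that case $\inf f=0$, and any $x$ with $f(x)<1$ is a solution. One may therefore try to solve (1.1) by *Newton's method with line search*:

$$d^k=-f''(x^k)^{-1}f'(x^k),\qquad x^{k+1}=x^k+\alpha_kd^k,$$

where $\alpha_k$ minimizes $f(x^k+\alpha d^k)$.

For diagonal $A_i$ this is the method of Stewart [8], who traces the function to Motzkin [5]. The danger is that the iterates might go to infinity along a contour above the infimum. Stewart excludes this [8, Theorem 6] by means of a uniform bound on diagonally weighted pseudo-inverses [8, Theorem 5]. He also shows that the bound fails for nondiagonal weights. Since the logarithm of (1.2) is a standard smoothing function in semidefinite programming [7], it is natural to ask whether his convergence theorem survives the loss of the bound.

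We shall show that it does not. For a strictly feasible inequality of order 12 and suitable starting points, two eigenvalues of $A(x^k)$ converge to negative limits while the rest tend to $+\infty$. In the diagonal case, such a pattern would certify that the inequality is *not* strictly feasible. We shall also show that a curved feasible set is not by itself an obstacle: the convergence theorem extends to strictly feasible compact families of scalar inequalities.

Newton's method with exact line searches is known to fail on other functions. Mascarenhas [4] gave an example with compact level sets, and Jarre and Toint [3] gave a strictly convex one by fitting a function to a prescribed convergent sequence. Bolte and Pauwels [2] use interpolation to produce many related pathologies. In [3] and [4] the iterates are bounded, and no such failure is possible for (1.2), whose Hessian is everywhere positive definite [8, Theorem 4]. Descent methods on convex functions with unbounded level sets were considered by Todd [9]. The result nearest in spirit to ours is Muramatsu's [6], that affine scaling can fail for semidefinite programming. We know of no earlier counterexample of the form (1.2).

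The inequality is defined in §2. In §3 we analyze a single step of the method, and in §4 we join infinitely many steps by a standard shooting argument. Scalar inequalities are treated in §5. The paper ends with some open questions.

## 2 Preliminaries

In an eigenbasis of $A(x)$, with eigenvalues $\lambda_i$, the Hessian of $f$ is given by

$$d^{\mathrm T}f''(x)d=\sum_{i,j}A(d)_{ij}^2\int_0^1e^{-s\lambda_i-(1-s)\lambda_j}\,ds .$$

Thus $f''$ is positive definite. By the Cauchy–Schwarz inequality, so is the Hessian of $F=\ln f$, provided no $A(d)$ equals $I$. If $d=-(F'')^{-1}F'$, then $f''d=-(1+d^{\mathrm T}F''d)f'$. Hence $f$ and $F$ have the same Newton directions and, with line searches, the same iterates. We shall work with $F$.

In §§2–4, components of vectors in $\mathbb R^3$ are indexed by $0,1,2$ modulo 3. We write vectors in $\mathbb R^5$ as $\xi=(\eta,\zeta)$ with $\eta\in\mathbb R^3$ and $\zeta\in\mathbb R^2$, and we identify $\eta$ with $(\eta,0)$. Let $e_j$ be the coordinate vectors of $\mathbb R^3$, and set

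$$a_j=e_j+2e_{j+1}+4e_{j+2},\qquad b_j=\bigl(\cos\tfrac{2\pi j}{3},\ \sin\tfrac{2\pi j}{3}\bigr).$$

Define symmetric matrices $C_0,C_1,C_2$ of order five by

$$\xi^{\mathrm T}C_j\xi=(a_j^{\mathrm T}\eta)^2+2\eta_j^2+\|\zeta-\eta_jb_j\|^2,$$

so that

$$C_j\xi=\bigl((a_j^{\mathrm T}\eta)a_j+(3\eta_j-b_j^{\mathrm T}\zeta)e_j,\ \ \zeta-\eta_jb_j\bigr). \tag{2.1}$$

For $x=(y,z)\in\mathbb R^3\times\mathbb R^3$ let

$$C(z)=\sum_jz_jC_j,\qquad H(x)=\begin{pmatrix}0&y^{\mathrm T}\\ y&-C(z)\end{pmatrix},\qquad u=u(x)=-\frac{\mathbf 1^{\mathrm T}y}{28}.$$

Our example is the matrix of order 12

$$A(x)=\operatorname{diag}\bigl(uI-H(x),\ 2uI-H(x)\bigr). \tag{2.2}$$

The $\zeta$-part of $C(z)e_j$ is $-z_jb_j$, so $A(x)=0$ only for $x=0$. Since $u$ and $2u$ are both diagonal elements, $A(x)$ is never $I$. Moreover,

$$F=G+\psi(u),\qquad G=\ln\operatorname{tr}e^{H},\qquad \psi(u)=\ln(e^{-u}+e^{-2u}).$$

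Here $-2<\psi'<-1$ and $\psi''>0$. We set $\Lambda=(\psi')^2/\psi''$.

Each $C_j$ is positive semidefinite, with null space spanned by $\nu_j=e_{j+1}-\frac12e_{j+2}$. Hence $C(\mathbf 1)$ is positive definite, and so is $A(x)$ when $y=-\mathbf 1$ and $z$ is a large multiple of $\mathbf 1$. Thus (2.2) is strictly feasible.

The following values come from (2.1). With $\nu=\nu_2$ and $g=(e_2-\frac14e_1,\ b_2)$,

$$\begin{gathered}
C_1e_0=4a_1,\qquad C_2e_0=2a_2,\qquad C_2g=2e_2,\\
C_0\nu=(3e_0,\,-b_0),\qquad C_1\nu=(\tfrac72a_1-\tfrac32e_1,\ \tfrac12b_1),\\
\nu_j^{\mathrm T}C_{j+1}\nu_j=3,\qquad \nu_j^{\mathrm T}C_{j+2}\nu_j=13,\qquad g^{\mathrm T}C_0\nu=\tfrac12,\qquad g^{\mathrm T}C_1\nu=\tfrac{25}4 .
\end{gathered}\tag{2.3}$$

The shift $\Pi(y,z)=(y_1,y_2,y_0,z_1,z_2,z_0)$ changes $A(x)$ by an orthogonal similarity, which permutes $\eta$ and rotates $\zeta$. It therefore preserves $f$ and commutes with the iteration.

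The example is built on the following picture. When $C(z)$ is large and positive definite, $G$ is nearly $y^{\mathrm T}C(z)^{-1}y$. Inside the segment from $(4a_1,Ze_1)$ to $(4a_2,2Ze_2)$ we have $C(z)^{-1}y=e_0/Z$ and $u=-1$. Hence $F$ is nearly linear there, and its total decrease is only about $8/Z$. Shifting the indices and doubling $Z$ continues the segment into an infinite polygonal path. We shall make the iterates follow this path, one edge to a step.

The first lemma makes the approximation precise. We call a function *negligible* if it and its first two derivatives are $O(\epsilon^j)$ for every $j$ at the points under consideration.

**Lemma 1** *Let*

$$x=t(y,\epsilon^{-2}z),\qquad d=t\epsilon^{-2}(p,\epsilon^{-2}q), \tag{2.4}$$

*where $t>0$ and $C=C(z)$ is positive definite, and let $\xi=C^{-1}y$. Suppose that $t$, $t^{-1}$, $z$, $\xi$, $p$, $q$, and $\epsilon C^{-1}$ remain bounded as $\epsilon\to0^+$. Then the largest eigenvalue of $H(x)$ is $O(\epsilon^2)$, the others tend to $-\infty$, and*

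$$G'(x)^{\mathrm T}d=t\,[\,2\xi^{\mathrm T}p-\xi^{\mathrm T}C(q)\xi\,]+O(\epsilon). \tag{2.5}$$

*If in addition*

$$m=\epsilon^{-1}[\,p-C(q)\xi\,] \tag{2.6}$$

*is bounded, then*

$$\tfrac12d^{\mathrm T}G''(x)d=t\,m^{\mathrm T}C^{-1}m+O(\epsilon). \tag{2.7}$$

**Proof.** The largest eigenvalue $h$ of $H(x)$ is nonnegative. By interlacing, the others are at most $-c/\epsilon$ for a constant $c>0$. Their contribution to $\operatorname{tr}e^H$ is

$$\frac1{2\pi i}\oint e^\lambda\operatorname{tr}(\lambda I-H)^{-1}d\lambda,$$

taken over a contour of length $O(\epsilon^{-2})$ at distance one from the interval they span. Differentiating under the integral shows that this contribution is negligible. The first two derivatives of the isolated eigenvalue $h$ are bounded, so $G-h$ is also negligible.

Let $K=t\epsilon^{-2}C+hI$ and $k=tK^{-1}y$. The eigenvalue equation is

$$h=t^2y^{\mathrm T}K^{-1}y. \tag{2.8}$$

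It gives $0\le h\le t\epsilon^2y^{\mathrm T}\xi=O(\epsilon^2)$. Hence $K=t\epsilon^{-2}[C+O(\epsilon^4)]$, and

$$K^{-1}=t^{-1}\epsilon^2[C^{-1}+O(\epsilon^2)],\qquad k=\epsilon^2[\xi+O(\epsilon^3)].$$

Differentiating (2.8) twice along $d$, we get

$$(1+\|k\|^2)\dot h=2t\epsilon^{-2}k^{\mathrm T}p-t\epsilon^{-4}k^{\mathrm T}C(q)k,\qquad (1+\|k\|^2)\ddot h=2w^{\mathrm T}K^{-1}w,$$

where

$$w=t\epsilon^{-2}p-t\epsilon^{-4}C(q)k-\dot hk=t\epsilon^{-1}[m+O(\epsilon^2)].$$

Substitution yields (2.5) and (2.7). ∎

## 3 One step of Newton's method

We begin with coordinates suited to a corner of the path. Let $\mathcal U$ be the open set of points $(y,z)$ for which $C(z)$ is positive definite, $z_1>0$, and $e_0^{\mathrm T}C(z)^{-1}y>0$. After rescaling $y$ and $z$, each point of $\mathcal U$ can be written uniquely as $x=t(y,\epsilon^{-2}z)$, where $t,\epsilon>0$ and, with $\xi=(\eta,\zeta)=C(z)^{-1}y$,

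$$z=\Bigl(\epsilon\omega_2,\ 1,\ \epsilon\,\frac{\rho-13\omega_2}{3}\Bigr),\qquad \eta=\bigl(1,\ \epsilon\omega_1,\ \epsilon(\sigma-\omega_1)\bigr). \tag{3.1}$$

Indeed, the normalizations $\eta_0=1$ and $z_1=1$ determine $\epsilon$ and $t$, after which (3.1) defines $\sigma$, $\rho$, and $\omega=(\omega_1,\omega_2)$. All these quantities are continuous on $\mathcal U$.

Throughout this section $-u$, $\sigma$, and $\rho$ lie in fixed compact subsets of $(0,\infty)$, the vector $\omega$ lies in a fixed bounded set, and $\epsilon$ is small. The constants in the order symbols depend only on these sets.

By (2.3), $\nu_1^{\mathrm T}C(z)\nu_1=\epsilon\rho$. The smallest eigenvalue of $C=C(z)$ is therefore $\epsilon\rho/\|\nu_1\|^2+O(\epsilon^2)$, and $\epsilon C^{-1}$ is bounded. Since the $\zeta$-part of $C\xi$ vanishes,

$$\zeta=\frac{\sum_jz_j\eta_jb_j}{\mathbf 1^{\mathrm T}z}=\epsilon(\omega_2b_0+\omega_1b_1)+O(\epsilon^2). \tag{3.2}$$

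Hence $\xi=e_0+O(\epsilon)$, $y=4a_1+O(\epsilon)$, and $t=|u|+O(\epsilon)$, so that Lemma 1 applies. Conversely, for small $\epsilon$ these formulas produce a point of $\mathcal U$ with any prescribed $u,\epsilon,\sigma,\rho,\omega$ in our ranges, and the point depends continuously on them.

**Lemma 2** *The Newton direction at $x$ is a positive multiple of a vector $d$ of the form (2.4) for which*

$$q=\bigl(\epsilon(\omega_2-2\omega_1+\sigma)+O(\epsilon^2),\ -1,\ 2+O(\epsilon)\bigr),$$

$$m=\sigma(\tfrac32e_1,\ b_2-b_1)+O(\epsilon),\qquad \psi'(u)\,u(d)=-\tfrac34\sigma^2\Lambda(u)+O(\epsilon).$$

**Proof.** The Newton step for $F$ minimizes $Q(d)=F'(x)^{\mathrm T}d+\frac12d^{\mathrm T}F''(x)d$. We shall choose linear coordinates for $d$ in which $Q$ is uniformly positive definite.

Write $q_0=\epsilon\kappa$, $q_1=-\beta$, and $\delta=u(d)$. By (2.1) and (2.6), the $\zeta$-part of $m$ is

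$$m_\zeta=\epsilon^{-1}\sum_jq_j(\eta_jb_j-\zeta), \tag{3.3}$$

which does not involve $p$. The trailing block of order two in $C$ is $\bar zI$, where $\bar z=\mathbf 1^{\mathrm T}z=1+O(\epsilon)$. Its Schur complement $S$ is positive definite and bounded. Define $r\in\mathbb R^3$ by

$$m=\bar z^{-1}C\begin{pmatrix}0\\ m_\zeta\end{pmatrix}+\begin{pmatrix}S^{1/2}r\\0\end{pmatrix}. \tag{3.4}$$

Then $m^{\mathrm T}C^{-1}m=\|m_\zeta\|^2/\bar z+\|r\|^2$.

The quantities $(\kappa,\beta,q_2,r)$ determine $m$, and hence $p=C(q)\xi+\epsilon m$, so they are linear coordinates for $d$. When they are bounded, so is $m$, and $p=-4\beta a_1+2q_2a_2+O(\epsilon)$. Since $\mathbf 1^{\mathrm T}a_j=7$,

$$\epsilon^2\delta/t=\beta-\tfrac12q_2+O(\epsilon)\,\|(\kappa,\beta,q_2,r)\|.$$

We may therefore replace the coordinate $q_2$ by $\delta$. For bounded $(\kappa,\beta,\delta,r)$ we have $q_2=2\beta+O(\epsilon)$. From (3.1)–(3.3) and $b_0+b_1+b_2=0$ it follows that

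$$m_\zeta=\mu b_0+\beta\sigma(b_2-b_1)+O(\epsilon),\qquad \mu\equiv\kappa-\beta(\omega_2-2\omega_1+\sigma).$$

The vector $b_2-b_1$ is orthogonal to $b_0$ and has length $\sqrt3$. The bracket in (2.5) equals $\beta e_0^{\mathrm T}(2C_2-C_1)e_0+O(\epsilon)=-8\beta+O(\epsilon)$. Thus, uniformly on bounded sets of the new coordinates,

$$Q=t\bigl(-8\beta+3\sigma^2\beta^2+\mu^2+\|r\|^2\bigr)+\psi'(u)\delta+\tfrac12\psi''(u)\delta^2+O(\epsilon).$$

Since $Q$ is a quadratic polynomial, its coefficients are within $O(\epsilon)$ of those displayed. The displayed polynomial has a uniformly positive definite Hessian. Hence, up to errors $O(\epsilon)$, the minimizer of $Q$ satisfies

$$\beta=\frac4{3\sigma^2},\qquad \mu=0,\qquad r=0,\qquad \delta=-\frac{\psi'(u)}{\psi''(u)}.$$

By (3.4) and (2.1), $m=(-(b_1^{\mathrm T}m_\zeta)e_1,\ m_\zeta)+O(\epsilon)$. Dividing the step by $\beta$ gives the result. ∎

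The line search stops near the next corner, where $C(z)$ is again almost singular. There $\xi$ changes rapidly, by a multiple of $\nu$ that depends on $\sigma$. For the iterates to continue along the path, $\xi$ must change from $e_0$ to $e_0-\nu=\frac12e_1$.

Let $x^+$ be the iterate following $x$, and put $Tx=\Pi x^+$. We mark the coordinates of $Tx$ with tildes.

**Lemma 3** *Define $s_*>0$ by*

$$13s_*^2=8+\frac{3\sigma^2\Lambda(u)}{4|u|}. \tag{3.5}$$

*For small $\epsilon$, the point $Tx$ exists, lies in $\mathcal U$, and depends continuously on $x$. Moreover,*

$$\tilde u=u+O(\epsilon^2),\qquad \tilde\epsilon=\epsilon\bigl[\sqrt{s_*/2}+O(\epsilon)\bigr],\qquad \tilde\epsilon\tilde\sigma=\frac{2(1-s_*)}{s_*}+O(\epsilon). \tag{3.6}$$

*If $s_*=1+O(\epsilon)$, then*

$$\tilde\rho=\frac{3\sigma}{4\sqrt2}+O(\epsilon),\qquad \tilde\omega=L\omega+\sigma\ell+O(\epsilon),\qquad L=\frac{\sqrt2}{52}\begin{pmatrix}-55&-49\\12&-12\end{pmatrix}, \tag{3.7}$$

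*where $\ell$ is an absolute constant vector.*

**Proof.** Take $d$ from Lemma 2 and put $\gamma=2\omega_2-2\omega_1+\sigma$. Let $s$ range over a compact subinterval of $(0,\infty)$ whose interior contains all possible values of $s_*$. Define $\theta$ by

$$3\gamma+13\theta=\frac{3\sigma}{4s}, \tag{3.8}$$

and consider the point $x+\epsilon^2(1-\epsilon\theta)d=t(y^+,\epsilon^{-2}z^+)$. By Lemma 2, its value of $u$ is $u+O(\epsilon^2)$, and

$$z^+=\bigl(\epsilon\gamma+O(\epsilon^2),\ \epsilon\theta,\ 2+O(\epsilon)\bigr).$$

By (2.3) and (3.8), the smallest eigenvalue of $C^+=C(z^+)$ is $3\epsilon\sigma/(4s\|\nu\|^2)+O(\epsilon^2)$. Hence $C^+$ is positive definite and $\epsilon(C^+)^{-1}$ is bounded.

Let $\xi^+=(C^+)^{-1}y^+$ and $\Delta=\xi^+-\xi$. From (2.6),

$$C^+\Delta=\epsilon(1-\epsilon\theta)m. \tag{3.9}$$

Thus $\Delta$ is bounded and $C_2\Delta=O(\epsilon)$, so $\Delta$ is within $O(\epsilon)$ of a multiple of $\nu$. To find the multiple, multiply (3.9) by $\nu^{\mathrm T}$. Since

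$$\nu^{\mathrm T}C^+=\epsilon\,\nu^{\mathrm T}(\gamma C_0+\theta C_1)+O(\epsilon^2),\qquad \nu^{\mathrm T}m=-\tfrac34\sigma+O(\epsilon),$$

it follows from (3.8) that

$$\Delta=-s\nu+O(\epsilon). \tag{3.10}$$

Next multiply (3.9) by $g^{\mathrm T}$. Using (2.3), (3.10), and $g^{\mathrm T}m=\frac98\sigma+O(\epsilon)$, we obtain

$$4(\eta_2^+-\eta_2)=\epsilon\bigl[s(\tfrac12\gamma+\tfrac{25}4\theta)+\tfrac98\sigma\bigr]+O(\epsilon^2). \tag{3.11}$$

We can now carry out the line search. Formula (2.5) applies at the new point. Because $p=C(q)\xi+O(\epsilon)$, its bracket is

$$\xi^{\mathrm T}C(q)\xi-\Delta^{\mathrm T}C(q)\Delta+O(\epsilon)=-8+13s^2+O(\epsilon).$$

The derivative of $F$ along $d$ is therefore

$$t(13s^2-8)-\tfrac34\sigma^2\Lambda(u)+O(\epsilon)=13|u|(s^2-s_*^2)+O(\epsilon).$$

It vanishes at some $s=s_*+O(\epsilon)$. Since $F''$ is positive definite, this point is the unique minimizer $x^+$ on the line, and it is continuous in $x$ by the implicit function theorem.

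By (3.10), $\eta_0^+=1-s+O(\epsilon)$ and $\eta_1^+=s/2+O(\epsilon)>0$. Thus $Tx\in\mathcal U$. Shifting the indices and normalizing as in (3.1), we find

$$\tilde\epsilon^{\,2}=\epsilon^2\eta_1^+,\qquad \tilde\epsilon\tilde\sigma=\frac{\eta_0^++\eta_2^+}{\eta_1^+},\qquad \tilde\epsilon\tilde\rho=\frac{3z_0^++13z_1^+}{z_2^+},\qquad \tilde\epsilon\tilde\omega=\Bigl(\frac{\eta_2^+}{\eta_1^+},\ \frac{z_1^+}{z_2^+}\Bigr).$$

This proves (3.6). If $s_*=1+O(\epsilon)$, it also gives the formula for $\tilde\rho$, together with

$$\tilde\omega=\bigl(2\sqrt2\,\eta_2^+/\epsilon,\ \theta/\sqrt2\bigr)+O(\epsilon).$$

In this case (3.8) and (3.11) reduce to

$$\theta=\tfrac6{13}(\omega_1-\omega_2)-\tfrac9{52}\sigma+O(\epsilon),\qquad \eta_2^+/\epsilon=-\tfrac{55}{104}\omega_1-\tfrac{49}{104}\omega_2+\tfrac{945}{832}\sigma+O(\epsilon),$$

and (3.7) follows. ∎

## 4 Diverging to the wrong contour

The matrix $L$ has determinant $12/13$, and the square of its trace is $4489/1352<48/13$. Its eigenvalues are therefore complex, of modulus $\sqrt{12/13}$, and there is a norm on $\mathbb R^2$ for which $\|L\|_*<1$. Thus the only coordinate that the iteration does not keep under control is $\sigma$. We shall control it by the choice of starting point.

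**Theorem 4** *For the strictly feasible inequality defined by (2.2), there is a starting point from which Newton's method with line search generates an infinite sequence $\{x^k\}$ with the following properties.*

1. *Every $A(x^k)$ has an eigenvalue less than or equal to $-2$.*
2. *$\lim f(x^k)\ge e+e^2$, although $\inf f=0$.*
3. *Two eigenvalues of $A(x^k)$ converge to negative limits, and the other ten tend to $+\infty$.*

**Proof.** By (3.5) we may choose $0<\sigma_-<\sigma_+$ so that, for all $u\in[-2,-1]$, we have $s_*<1$ when $\sigma=\sigma_-$ and $s_*>1$ when $\sigma=\sigma_+$. Put

$$W=\frac{1+\sigma_+\|\ell\|_*}{1-\|L\|_*},$$

and let $\mathcal B$ be the subset of $\mathcal U$ on which

$$-2\le u\le-1,\quad 0<\epsilon\le\epsilon_0,\quad \sigma_-\le\sigma\le\sigma_+,\quad \tfrac12\sigma_-\le\rho\le\sigma_+,\quad \|\omega\|_*\le W.$$

If $\epsilon_0$ is small enough, Lemma 3 has two consequences for $x\in\mathcal B$.

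(a) If $\sigma=\sigma_-$, then $\tilde\sigma>\sigma_+$. If $\sigma=\sigma_+$, then $\tilde\sigma<\sigma_-$.

(b) If $\sigma_-\le\tilde\sigma\le\sigma_+$, then $\tilde\epsilon\le\frac34\epsilon$, and $\tilde\rho$ and $\tilde\omega$ satisfy the bounds defining $\mathcal B$.

The first follows from (3.6), because $s_*$ is bounded away from one on the two faces. For the second, (3.6) forces $s_*=1+O(\epsilon)$. Hence (3.7) applies, and we need only note that $1/\sqrt2<\frac34$, that $\frac12<3/(4\sqrt2)<1$, and that $\|L\omega+\sigma\ell\|_*\le W-1$.

For $\frac12\sigma_-\le\tau\le2\sigma_+$, let $x(\tau)$ be the point with

$$u=-\tfrac32,\qquad \epsilon=\tfrac12\epsilon_0,\qquad \sigma=\tau,\qquad \rho=\sigma_-,\qquad \omega=0. \tag{4.1}$$

Say that a continuous arc *crosses* $\mathcal B$ if it lies in $\mathcal B$ and has $\sigma=\sigma_-$ at one end and $\sigma=\sigma_+$ at the other. We construct closed intervals $I_0\supset I_1\supset\cdots$ such that the arc $T^kx(\tau)$, $\tau\in I_k$, crosses $\mathcal B$.

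Take $I_0=[\sigma_-,\sigma_+]$, and suppose that $I_k$ has been found. The $\sigma$-coordinate of $T^{k+1}x(\tau)$ is continuous on $I_k$. By (a), it exceeds $\sigma_+$ at one end and is less than $\sigma_-$ at the other. Hence there is a closed subinterval $I_{k+1}$ on which it stays in $[\sigma_-,\sigma_+]$ and takes the two extreme values at the ends. By (b), the bounds on $\epsilon$, $\rho$, and $\omega$ hold there. By (b) and (3.6), the total change in $u$ over all the steps so far is

$$O\Bigl(\epsilon_0^2\sum_{j\ge0}(\tfrac34)^{2j}\Bigr)=O(\epsilon_0^2),$$

so the bound on $u$ also holds when $\epsilon_0$ is small. This completes the induction.

Now let $x^0=x(\tau)$ with $\tau\in\bigcap I_k$. Since $\Pi$ commutes with the iteration, $\Pi^kx^k=T^kx^0\in\mathcal B$ for every $k$. The matrix $A(x^k)$ has the diagonal element $2u(x^k)\le-2$, which proves the first assertion. The numbers $u(x^k)$ converge to some $u_\infty\le-1$. By Lemma 1, one eigenvalue of $H(x^k)$ tends to zero and the others tend to $-\infty$. Hence two eigenvalues of $A(x^k)$ tend to $u_\infty$ and $2u_\infty$, the others tend to $+\infty$, and $f(x^k)\to e^{-u_\infty}+e^{-2u_\infty}$. ∎

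Passing to limiting directions does not repair the failure. By (3.1), the vectors $x^k/\|x^k\|$ accumulate at the three points $(0,e_j)$. These solve (1.1), but they and all their linear combinations have $u=0$. Suppose that (2.2) had been obtained by homogenizing the strictly feasible problem $A(x)\succeq0$, $u(x)=1$. Then neither the iterates nor their limiting directions would yield a solution of that problem. This is the outcome that Stewart's maximally positive solutions are designed to prevent [8, §1].

The starting point in Theorem 4 is far from the origin. The next theorem shows that starting at the origin is no safeguard.

**Theorem 5** *There is a strictly feasible inequality $\hat A(X)\succeq0$ of order 31 in seven variables, with real coefficients, for which Newton's method with line search, started at $X^0=0$, generates an infinite sequence such that every $\hat A(X^k)$ with $k\ge1$ has an eigenvalue less than $-\frac14$.*

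**Proof.** We add one variable and seven scalar inequalities to steer the first step. For $X=(x,v)=(y,z,v)$ let

$$\hat A(X)=\operatorname{diag}\bigl(A(x)+vI,\ A(x)+2vI,\ \operatorname{diag}(NBX)\bigr),\qquad BX=(\mathbf 1^{\mathrm T}z)\mathbf 1+\tfrac12PX,$$

where $N\ge1$ and the orthogonal projector $P$ on $\mathbb R^7$ are to be chosen. The diagonal contains $u+v$, $2u+v$, and $u+2v$, so $\hat A(X)$ is never $I$ and vanishes only at $X=0$. It is positive definite when $y=-\mathbf 1$, $v=0$, and $z$ is a large multiple of $\mathbf 1$. The corresponding function is

$$\hat f(X)=f(x)e^{\psi(v)}+\mathbf 1^{\mathrm T}\exp(-NBX).$$

We first check that the preceding analysis applies when $0\le v\le4$. At all the points used in §3, and at their shifts, one component of $z$ dominates $X$. Hence $\mathbf 1^{\mathrm T}z=[1+O(\epsilon)]\|X\|$, and every component of $BX$ is at least $\frac13\|X\|$, which is of order $\epsilon^{-2}$. The last term of $\hat f$ and its first two derivatives are $O(N^2e^{-N\|X\|/3})$. Thus

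$$\ln\hat f=G(x)+\psi(u)+\psi(v)+\text{a negligible term},$$

uniformly in $N\ge1$ and in $P$. Shifting the indices alters only the negligible term.

In Lemma 2 the direction acquires one more coordinate $\delta_v$, which adds $\psi'(v)\delta_v+\frac12\psi''(v)\delta_v^2$ to $Q$. Its contribution to the derivative in the line search is $-\frac34\sigma^2\Lambda(v)+O(\epsilon)$. Lemma 3 therefore holds with $\Lambda(u)+\Lambda(v)$ in place of $\Lambda(u)$, and with $\tilde v=v+O(\epsilon^2)$. Choose $\sigma_\pm$, $W$, and $\epsilon_0$ accordingly, and add the condition $0\le v\le4$ to the definition of $\mathcal B$. Then (a) and (b) remain true.

Now let $x(\tau)$ be the arc (4.1). By (2.5) with $d=\epsilon^{-2}x$, on this arc

$$F'(x)^{\mathrm T}x=-\tfrac32\psi'(-\tfrac32)+O(\epsilon_0^2)=2.726\ldots+O(\epsilon_0^2).$$

For $v>0$ the function $-v\psi'(v)=v+v/(1+e^v)$ is strictly increasing and lies between $v$ and $2v$. Hence, for small $\epsilon_0$, there is a continuous $v(\tau)\in(1,2.73)$ with $F'(x)^{\mathrm T}x+v\psi'(v)=0$. This says that $X(\tau)=(x(\tau),v(\tau))$ minimizes the strictly convex function $f(x)e^{\psi(v)}$ on the line joining it to the origin.

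Let $P=P(\tau)$ project onto the orthogonal complement of $X(\tau)$. Then $BX(\tau)$ is a positive multiple of $\mathbf 1$. Moreover, $B$ is nonsingular. For if $BX=0$, multiplication by $X(\tau)^{\mathrm T}$ gives $\mathbf 1^{\mathrm T}z=0$, because $\mathbf 1^{\mathrm T}X(\tau)>0$. Then $PX=0$, so $X$ is a multiple of $X(\tau)$ with $\mathbf 1^{\mathrm T}z=0$, and hence $X=0$.

The Newton step for $\hat f$ at the origin is

$$d^0=[N^2B^{\mathrm T}B+O(1)]^{-1}[NB^{\mathrm T}\mathbf 1+O(1)].$$

As $N\to\infty$ with $\epsilon_0$ fixed, $Nd^0$ tends to $B^{-1}\mathbf 1$, which is a positive multiple of $X(\tau)$. Near $X(\tau)$, the last term of $\hat f$ and its gradient tend to zero. It follows by convexity that the line search has a solution $X^1(\tau)$, continuous in $\tau$, and that $X^1(\tau)\to X(\tau)$ uniformly.

Fix $N$ so large that a subarc of $X^1(\tau)$ crosses $\mathcal B$, with $u$ and $v$ within $10^{-3}$ of their values at $X(\tau)$. The inequality now depends on $\tau$, but it does so continuously, and (a) and (b) hold for every $\tau$. The nested intervals of Theorem 4 therefore yield a value of $\tau$ for which all the iterates from $X^1$ on, suitably shifted, remain in $\mathcal B$. Along them $u$ and $v$ change in total by $O(\epsilon_0^2)$, which we may assume to be less than $10^{-3}$. Thus the diagonal element $2u+v$ stays below $-3+2.73+0.006<-\frac14$. ∎

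## 5 Infinitely many scalar inequalities

The inequality (1.1) is equivalent to the scalar inequalities $w^{\mathrm T}A(x)w\ge0$, one for each unit vector $w$. One might suspect that the failure comes simply from having infinitely many of them, since Stewart's bound on pseudo-inverses is proved by induction on the number of rows. However, for strictly feasible systems that bound can be replaced by a convexity argument.

**Theorem 6** *Let $\mu$ be a finite positive measure whose support $\mathcal K$ is compact and spans $\mathbb R^n$. Suppose that some $x^*$ satisfies $a^{\mathrm T}x^*>0$ for all $a\in\mathcal K$. Apply Newton's method with line search, from any starting point, to*

$$f(x)=\int e^{-a^{\mathrm T}x}\,d\mu(a).$$

*If some line search has no solution, its direction $d^k$ is a nontrivial solution of the system $a^{\mathrm T}d\ge0$, $a\in\mathcal K$. Otherwise $f(x^k)\to0=\inf f$.*

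**Proof.** Let $\varphi(\alpha)=f(x^k+\alpha d^k)$. If $a^{\mathrm T}d^k<0$ for some $a\in\mathcal K$, then $\varphi(\alpha)\to\infty$ as $\alpha\to\infty$, and $\varphi$ has a minimum. This proves the first assertion.

Suppose that the iteration is infinite and $\lim f(x^k)>0$. Put $\lambda_k^2=\varphi''(0)=-\varphi'(0)$. Since $a^{\mathrm T}x^*$ lies between two positive constants on $\mathcal K$, there is a $c>0$ with

$$\lambda_k^2\ge\frac{[f'(x^k)^{\mathrm T}x^*]^2}{x^{*\mathrm T}f''(x^k)x^*}\ge cf(x^k).$$

Let $\tau=\min\{\alpha_k,1\}$. Because $\varphi''''\ge0$, the function $\varphi'$ lies on $[0,\tau]$ below the quadratic that interpolates $\varphi'(0)$, $\varphi''(0)$, and $\varphi'(\tau)$. Integrating and using $\varphi'(\tau)\le0$, we get

$$f(x^k)-f(x^{k+1})\ge\varphi(0)-\varphi(\tau)\ge(\tfrac23\tau-\tfrac16\tau^2)\lambda_k^2\ge\tfrac12\tau\lambda_k^2 .$$

Hence $\sum\alpha_k<\infty$. Discarding finitely many iterates, we may assume that every $\alpha_k<1$.

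The iterates are unbounded. Otherwise the $d^k$ would be bounded, and for some $M$ we should have $\lambda_k^2=\int_0^{\alpha_k}\varphi''\le\alpha_ke^{M\alpha_k}\lambda_k^2$, contrary to $\alpha_k\to0$. Choose a subsequence along which $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to w$. Since $f(x^k)$ is bounded, $a^{\mathrm T}w\ge0$ on $\mathcal K$. Consequently

$$\chi(x)=-f'(x)^{\mathrm T}w=\int(a^{\mathrm T}w)e^{-a^{\mathrm T}x}\,d\mu(a)$$

is positive and convex. The Newton equations give $\chi'(x^k)^{\mathrm T}d^k=-\chi(x^k)$, so that

$$\chi(x^{k+1})\ge(1-\alpha_k)\chi(x^k). \tag{5.1}$$

Thus $\chi(x^k)$ is bounded away from zero.

On the other hand, for any $\delta>0$ the points with $a^{\mathrm T}w\le\delta$ contribute at most $\delta f(x^0)$ to $\chi(x^k)$. The contribution of the other points tends to zero along the subsequence. Since $\delta$ is arbitrary, we have a contradiction. ∎

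In particular, the theorem applies to the average of $\exp(-w^{\mathrm T}A(x)w)$ over the unit sphere, with $A$ given by (2.2).

The proof also shows where the function (1.2) differs. For it, the analogue of $\chi$ is $\operatorname{tr}[A(w)e^{-A(x)}]$ with $A(w)\succeq0$. This need not be convex, because the exponential is not operator convex [1, Ch. V]. We therefore lose (5.1), which is what rules out summable step lengths. In Theorem 4 the step lengths are indeed summable: by §3 they are of order $\epsilon^2$, and hence of order $2^{-k}$.

## 6 Conclusions

Stewart's convergence theorem extends from finitely many scalar inequalities to strictly feasible compact families of them. It does not extend to the trace of the matrix exponential, even for strictly feasible problems started at the origin. Any convergence theorem for that function must restrict the problem or the starting point, or else change the iteration.

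Our examples are delicate. The parameter $\tau$ is the limit of a sequence of nested intervals, and by (3.6) an error in $\sigma$ is greatly magnified at the next step. By continuity, the method can be delayed for any prescribed number of steps from an open set of starting points near the one in Theorem 4. We have not shown that it can fail outright from a set of positive measure, and we do not know whether it can.

The proofs also depend on the line search being exact, and the example uses blocks of order six. It remains open whether a backtracking search always succeeds, and whether the method can fail when the blocks have order at most two.

## References

[1] R. Bhatia, *Matrix Analysis,* Springer, New York, 1997.

[2] J. Bolte and E. Pauwels, "Curiosities and Counterexamples in Smooth Convex Optimization," *Mathematical Programming* 195 (2022) 553–603.

[3] F. Jarre and Ph. L. Toint, "Simple Examples for the Failure of Newton's Method with Line Search for Strictly Convex Minimization," *Mathematical Programming* 158 (2016) 23–34.

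[4] W. F. Mascarenhas, "On the Divergence of Line Search Methods," *Computational and Applied Mathematics* 26 (2007) 129–169.

[5] T. S. Motzkin, "New Techniques for Linear Inequalities and Optimization," Symposium on Linear Inequalities and Programming, Project SCOOP, 1952.

[6] M. Muramatsu, "Affine Scaling Algorithm Fails for Semidefinite Programming," *Mathematical Programming* 83 (1998) 393–406.

[7] Yu. Nesterov, "Smoothing Technique and Its Applications in Semidefinite Optimization," *Mathematical Programming* 110 (2007) 245–259.

[8] G. W. Stewart, "An Iterative Method for Solving Linear Inequalities," University of Maryland Computer Science Technical Report TR-1833, 1987.

[9] M. J. Todd, "On Convergence Properties of Algorithms for Unconstrained Minimization," *IMA Journal of Numerical Analysis* 9 (1989) 435–441.
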